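# LDQ: Logarithmic Distributional $Q$-Learning and the Exact Cost of Overestimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Return distributions have been proposed as a signal for the overestimation of $Q$-learning, but the supporting theory concerns bandit examples and single updates. We settle the relation for episodic MDPs with horizon $H$, $k$ actions, $N$ samples per state-action pair and any number of states. Let $L_\rho(\nu)$ be the smallest mean of a law $\mu$ with $\mathrm{KL}(\nu\|\mu)\le\rho$. The distribution $\hat\eta$ learned by ordinary distributional $Q$-learning bounds its own bias: the greedy policy has true value at least $L_\rho(\hat\eta)-2/N$, with $\rho\approx H\log k/N$. If the optimal return has law $\nu$ and $H\log k/N\to\rho$, the best value that any method can guarantee is exactly $L_\rho(\nu)$. A new distributional algorithm attains it for all $\nu$ at once, whereas $Q$-learning attains exactly the value for the Bernoulli law with the same mean. To leading order, subtracting a multiple of the learned standard deviation halves the worst-case estimation error of $Q$-learning, and no estimator does better. A version of the bias bound holds for online categorical algorithms, including ADDQ, under arbitrary exploration.

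## 1. Introduction

$Q$-learning (QL; Watkins & Dayan, 1992) maximizes over noisy estimates. It prefers actions that were lucky in the sample, so values are overestimated (Thrun & Schwartz, 1993) and the agent is drawn to noisy parts of the environment. Double $Q$-learning (DQL; van Hasselt, 2010) reduces this effect at the risk of underestimation. Döring et al. (2025) proposed to choose between the two locally, using distributional reinforcement learning (DRL; Bellemare et al., 2017). Their algorithm ADDQ mixes QL and DQL according to learned return variances. Its motivation is a Gaussian bandit MDP with $k$ arms and $N$ samples per arm. There the bias is at least of order $\sigma\sqrt{\log k/N}$, and the learned variance estimates $\sigma^2$. Related arguments of Duan et al. (2022) and Özalp (2026) concern a single update.

Two questions remain. Does the learned distribution bound the overestimation in a general MDP, where maximization distorts that distribution at every state? And how much can be gained by using it?

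Existing theory gives rates. Planning in the empirical model is minimax optimal up to constants and logarithms of the number of states (Azar et al., 2013; Li et al., 2024). For online regret, Zamir et al. (2026) removed the logarithms. Variance-dependent rates follow from Bernstein bonuses (Zanette & Brunskill, 2019) or, closest in aim to this article, from distributional confidence sets (Wang et al., 2024). Dann et al. (2019) certify policies through separate optimistic and pessimistic recursions. These bounds depend on the size of the state space or of a function class. They neither identify the attainable value nor certify an unmodified run of distributional QL from its output distribution.

We answer both questions with one functional of the return distribution, the index $L_\rho$ known from bandit theory (Burnetas & Katehakis, 1996; Honda & Takemura, 2010). For one-stage decisions with independent data, Van Parys et al. (2021) proved it optimal in a large-deviation sense. The new step is an inequality that carries it through dynamic programming without loss. Although the agent chooses among as many as $k^{|\mathcal S|}$ policies, it overestimates no more than in a bandit with $k^H$ arms.

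- In every episodic MDP, the learned return distribution bounds the overestimation, with no dependence on the number of states (Theorem 2.3).
- For every optimal return distribution, we find the exact worst-case value of QL and of the best possible method. A new algorithm, LDQ, attains the latter (Theorem 3.2).
- We find the optimal variance-based correction of the value estimate (Theorem 3.4) and extend the bias bound to online ADDQ in discounted MDPs (Theorem 3.5).

## 2. Return distributions and the overestimation problem

### 2.1 Episodic distributional $Q$-learning

A *model* has layers of states $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$. States in $\mathcal S_H$ are terminal, and all others have at most $k$ actions, where $k\ge2$. Playing $a$ in $s\in\mathcal S_h$ gives a reward and a next state $(r,s')\sim p(\cdot\mid s,a)$, with $s'\in\mathcal S_{h+1}$. The sets of states and rewards are finite. Rewards are nonnegative, and their sum $G$ is at most $1$ on every possible trajectory. A discount factor can be absorbed into the rewards.

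Policies may be randomized and may depend on the history. We write $\eta^\pi$ for the law of $G$ under $\pi$, and $M(\nu)$ and $S(\nu)$ for the mean and standard deviation of a law $\nu$. Thus $V^\pi=M(\eta^\pi)$ and $V^*=\max_\pi V^\pi$.

The data are $N\ge2$ samples $(r_i,s_i')$ from every state-action pair, all independent. Replacing each $p(\cdot\mid s,a)$ by its empirical law gives the *empirical model*, with expectations $\hat{\mathbb E}^\pi$ and return laws $\hat\eta^\pi$.

Run distributional QL with step-sizes $1/\#\text{visits}$, finishing each layer before updating the preceding one. This is the protocol of the variance computation of Döring et al., extended to $H$ layers. It yields
$$
\hat\eta(s,a)=\frac1N\sum_{i=1}^N b_{r_i}\#\hat\eta\big(s_i',a^*(s_i')\big),\qquad a^*(s)=\operatorname*{argmax}_a M(\hat\eta(s,a)).
$$
Here $b_r\#$ shifts a law by $r$, terminal states carry $\delta_0$, and ties are broken in a fixed order. The law learned at $s_0$ is $\hat\eta^{\hat\pi}$ for the greedy policy $\hat\pi=a^*$. Its mean is the QL estimate $\max_\pi M(\hat\eta^\pi)$. Until Section 3.5, QL refers to this protocol.

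### 2.2 A lower index for return distributions

For a finitely supported law $\nu$ on $[0,1]$ and $\rho,c>0$, define
$$
L_\rho(\nu)=\inf\{M(\mu):\mathrm{KL}(\nu\|\mu)\le\rho\},\qquad
\ell_{\rho,c}(\nu)=\exp\Big(\int\log(c+z)\,d\nu-\rho\Big)-c .
$$
The infimum runs over finitely supported laws on $[0,1]$. Let $C_N=\{j/N:1\le j\le N^2\}$, and let $\mathrm{kl}$ denote the Bernoulli divergence.

**Lemma 2.1.**

1. $L_\rho(\nu)=\sup_{c>0}\ell_{\rho,c}(\nu)$.
2. If $\rho\ge1/N$, then $\max_{c\in C_N}\ell_{\rho,c}(\nu)\ge L_\rho(\nu)-1/N$.
3. $-\rho\le L_\rho(\nu)-\big(M(\nu)-S(\nu)\sqrt{2\rho}\big)\le2\rho$.
4. With $m=M(\nu)$, we have $L_\rho(\nu)\ge L_\rho(\mathrm{Ber}(m))=\min\{q:\mathrm{kl}(m,q)\le\rho\}$. The inequality is strict unless $\nu=\mathrm{Ber}(m)$.
5. The function $\rho\mapsto L_\rho(\nu)$ determines $\nu$.

Part 1 is the known dual formula (Honda & Takemura, 2010; Van Parys et al., 2021). All parts are proved in Appendix A.1.

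### 2.3 Overestimation bounds using distributional RL

A data-dependent policy $\hat\pi$ is a *backward rule* if its choice at each history ending in layer $h$ uses only the samples of layers $h,\dots,H-1$. The greedy policy of QL is an example.

Let $\pi_0$ be a data-independent policy that gives positive probability to every action $\hat\pi$ may use. With $X_h$ the history at time $h$, put
$$
\hat\kappa=\hat{\mathbb E}^{\hat\pi}\Big[\sum_{h=0}^{H-1}\log\frac{\hat\pi(A_h\mid X_h)}{\pi_0(A_h\mid X_h)}\Big]\ge0 .
$$
This measures the selection made along one trajectory and can be computed from the data. For uniform $\pi_0$ it is at most $H\log k$.

**Theorem 2.2.** *Let $\hat\pi$ be a backward rule, $\hat\eta=\hat\eta^{\hat\pi}$ and $\tilde\eta=(1-\frac1N)\eta^{\hat\pi}+\frac1N\eta^{\pi_0}$. For every $f:[0,1]\to(0,\infty)$,*
$$
\mathbb E\exp\Big(N\int\log f\,d\hat\eta-N\log\int f\,d\tilde\eta-\hat\kappa\Big)\le1 .
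$$

For the empirical law of $N$ independent rollouts of a fixed policy, the corresponding statement is an identity with $\hat\kappa=0$. The theorem says that all bootstrapping and maximization together cost only $\hat\kappa$.

The form is that of a PAC-Bayes inequality (Catoni, 2007), with a divergence between trajectory laws in place of one between distributions over policies. Guarantees free of $|\mathcal S|$ go back to sparse sampling (Kearns et al., 2002). O'Donoghue (2021) propagates posterior exponential moments through a soft maximum, which is related to one step of our proof. The additional difficulty here is that the true law $\eta^{\hat\pi}$ also depends on the data.

Choosing $f(z)=c+z$ answers the first question.

**Theorem 2.3.** *Let $\hat\pi$ be a backward rule, $\delta\in(0,1)$ and $\hat\rho=(\hat\kappa+\log(N^2/\delta))/N$. With probability at least $1-\delta$,*
$$
V^*\ge V^{\hat\pi}\ge L_{\hat\rho}(\hat\eta)-\frac2N,
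\qquad\text{and hence}\qquad
M(\hat\eta)-V^{\hat\pi}\le S(\hat\eta)\sqrt{2\hat\rho}+3\hat\rho .
$$

Both theorems are proved in Appendix A. Any state-action pair can serve as the root, so the bound is local. On the left side of the bandit MDP of Döring et al., with $k_1$ arms and bounded rewards, $\hat\kappa=\log k_1$. Apart from the confidence term, the bound then has the form of their Gaussian lower bound.

**Using a second table.** Let $\pi^B$ be the greedy policy of an independent run. At each state, let $\pi_0$ follow $\pi^B$ with probability $H/(H+1)$ and act uniformly otherwise. Then
$$\hat\kappa\le1+\hat d\log(k(H+1)),$$
where $\hat d$ is the expected number of steps, under $\hat{\mathbb E}^{\hat\pi}$, at which the action differs from that of $\pi^B$. The leading term of the bound is therefore small when the learned variance is small, and it shrinks further when the two tables rarely disagree.

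## 3. LDQ: Tabular setting

### 3.1 Logarithmic utility: From the bias bound to LDQ

Theorem 2.3 suggests maximizing $L_\rho(\hat\eta^\pi)$ in place of the mean. By Lemma 2.1, this amounts to maximizing $\hat{\mathbb E}^\pi\log(c+G)$ for each offset $c$.

Utilities of the return can be optimized by adding the accumulated reward to the state (Bäuerle & Rieder, 2014; Pires et al., 2025). Here the accumulated reward and the offset enter only through their sum. One table $U(s,a;c)$ therefore solves all these problems at once.

### 3.2 New algorithm: logarithmic distributional $Q$-learning

Put $\bar\rho=\big(H\log k+\log(N^2/\delta)\big)/N$.

> **Algorithm 1: LDQ**
>
> 1. Set $U(s;c)=\log c$ for terminal $s$ and $c>0$.
> 2. For $h=H-1,\dots,0$, each pair $(s,a)$ in layer $h$ and $i=1,\dots,N$, update for all $c$:
> $$U(s,a;c)\leftarrow\big(1-\tfrac1i\big)U(s,a;c)+\tfrac1i\,U(s_i';c+r_i).$$
> After each layer, set $U(s;c)=\max_aU(s,a;c)$.
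> 3. Choose $\hat c\in C_N$ to maximize $e^{U(s_0;c)-\bar\rho}-c$. Let $\hat L$ be the maximum minus $1/N$.
> 4. In state $s$, with accumulated reward $g$, play $\operatorname{argmax}_aU(s,a;\hat c+g)$.

If rewards are multiples of $1/(NH)$, only $O(HN^2)$ offsets are needed. Rounding rewards down to this grid changes every return by at most $1/N$.

**Theorem 3.1.** *Let $\hat\pi$ be the output of LDQ. With probability at least $1-\delta$, $V^{\hat\pi}\ge\hat L$. For every fixed policy $\pi$, with probability at least $1-3\delta$,*
$$
V^{\hat\pi}\ge\hat L\ge V^\pi-S(\eta^\pi)\Big(\sqrt{2\bar\rho}+\sqrt{2\log(1/\delta)/N}\Big)-5\bar\rho .
$$

Only the variance of the comparison policy appears. Noise in other regions of the model has no effect on the guarantee.

To state the main result, consider the regime
$$
N\to\infty,\qquad \frac{H\log k}{N}\to\rho\in(0,\infty),\tag{1}
$$
where $H$ and $k$ depend on $N$. It covers two actions with a long horizon, as well as a fixed horizon with many actions.

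Fix a finitely supported law $\nu$ on $[0,1]$. Let $\mathcal M_N(\nu)$ contain all models, with any number of states, in which some optimal policy has return law $\nu$. A *method* is any possibly randomized map from the state-action sets and the data to a policy $\hat\pi$. Its guaranteed value is
$$
W_N(\nu)=\inf_{\mathcal M_N(\nu)}\mathbb E\,V^{\hat\pi}.
$$

**Theorem 3.2.** *Assume (1), and let $\varepsilon>0$.*

*(a) LDQ with $\delta=1/N$ satisfies $W_N(\nu)\to L_\rho(\nu)$. Moreover, $\mathbb P(\hat L\ge L_\rho(\nu)-\varepsilon)\to1$ uniformly on $\mathcal M_N(\nu)$.*

*(b) Every method, even one that knows $\nu$, satisfies $\limsup_N W_N(\nu)\le L_\rho(\nu)$. Moreover, if a statistic $T$ satisfies $\mathbb P(T>V^*)\le\delta$ in every model, then*
$$\limsup_N\ \inf_{\mathcal M_N(\nu)}\mathbb P\big(T>L_\rho(\nu)+\varepsilon\big)\le\delta.$$

*(c) QL satisfies $W_N(\nu)\to L_\rho\big(\mathrm{Ber}(M(\nu))\big)$. This is strictly less than $L_\rho(\nu)$ unless $\nu$ is Bernoulli.*

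The proofs are in Appendices A.3 and B.2. Thus LDQ is optimal both as a learner and as a lower confidence bound. By Lemma 2.1(5), the optimal worst-case learning curve and the optimal return distribution determine each other.

Mean-greedy selection treats every return as a coin flip with the same mean. This agrees with Lyle et al. (2019), who showed that storing distributions does not by itself change tabular QL. For $\nu=\delta_{1/2}$, the limits in (a) and (c) are
$$
\tfrac12e^{-\rho}\qquad\text{and}\qquad\tfrac12\big(1-\sqrt{1-e^{-2\rho}}\big).
$$
A small loss $\varepsilon$ thus requires $N\approx H\log k/(2\varepsilon)$ for LDQ and $N\approx H\log k/(2\varepsilon^2)$ for QL.

Reweighting targets cannot close this gap in general. For $H=1$ nothing is bootstrapped. Two tables that share the samples equally and act greedily for their sum then choose the same action as QL. In that case (c) also applies to DQL and ADDQ, whatever the weights.

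### 3.3 A chain example

The hard models in Theorem 3.2 are trees with $k^H$ arms. A chain of decisions is already nearly as hard.

Fix $u>0$ and put $w=u+\sqrt{2u\rho}$. The agent starts alive, and each later layer has the two states *alive* and *dead*. At every step, one unknown action keeps the agent alive with probability $e^{-u/H}$. The other $k-1$ actions do so with probability $e^{-w/H}$. The return is $1$ if the agent survives all steps and $0$ otherwise. Thus $V^*=e^{-u}$, and the optimal return has variance $\sigma^2=e^{-u}(1-e^{-u})$.

**Proposition 3.3.** *Assume (1) and $k\to\infty$. For every method, some placement of the good actions gives $\mathbb EV^{\hat\pi}\le e^{-w}+o(1)$.*

As $\rho\to0$, the loss $e^{-u}-e^{-w}$ divided by $\sigma\sqrt{2\rho}$ tends to $\sqrt{u/(e^u-1)}$. This exceeds $0.83$ when $V^*=1/2$ and tends to $1$ as $u\to0$. The leading constant in Theorem 3.1 is therefore sharp even with two states per layer. The proof is in Appendix B.3.

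### 3.4 Adaptation for value estimation

Suppose the goal is to estimate $V^*$. Up to lower-order terms, the error of QL lies between $0$ and $S(\hat\eta)\sqrt{2\rho}$. This suggests correcting the output of ordinary distributional QL to
$$
\hat V=M(\hat\eta)-S(\hat\eta)\sqrt{\frac{H\log k}{2N}} .
$$
For $0<\sigma\le1/2$, let $\mathcal V_N(\sigma)$ contain the models in which $S(\eta^\pi)\le\sigma$ for every deterministic policy. For an estimator $T$, put
$$\mathcal R(T)=\limsup_N\ \sup_{\mathcal V_N(\sigma)}\mathbb E|T-V^*|.$$

**Theorem 3.4.** *Assume (1). Every estimator $T$ satisfies $\mathcal R(T)\ge\frac\sigma2\sqrt{1-e^{-2\rho}}$, while*
$$
\mathcal R(\hat V)\le\tfrac\sigma2\sqrt{2\rho}+3\rho,
\qquad
\sigma\sqrt{1-e^{-2\rho}}\le\mathcal R(M(\hat\eta))\le\sigma\sqrt{2\rho}+5\rho .
$$

As $\rho\to0$, exactly half of the worst-case error of QL can be removed. The learned variance suffices to remove it, without knowledge of $\sigma$. The proof is in Appendix B.4.

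### 3.5 Adaptation for online ADDQ

Now consider any finite MDP with discount $\gamma\in(0,1)$, at most $k$ actions per state and rewards in $[0,1-\gamma]$. Two categorical tables $\eta^A,\eta^B$, with extreme atoms $0$ and $1$, start at $\delta_0$.

At each step, a table and a pair $(s,a)$ are chosen by an arbitrary, possibly randomized, rule based on the past. A fresh transition $(r,s')$ is drawn, and the chosen entry is updated by
$$
\eta(s,a)\leftarrow(1-\alpha)\eta(s,a)+\alpha\,\Pi_C(b_{r,\gamma}\#\xi).
$$
Here $\alpha\in(0,1)$ is constant, $b_{r,\gamma}(z)=r+\gamma z$, and $\Pi_C$ splits each point between its neighbouring atoms while preserving its mean. The law $\xi$ is any convex combination of the current entries at $s'$. This covers categorical QL, DQL, clipped DQL and ADDQ with arbitrary weights.

**Theorem 3.5.** *Fix a number of steps $T$ and let $\Lambda=\log\big(2|\mathcal S|kT(1+1/\alpha)/\delta\big)$. With probability at least $1-\delta$, for both tables, all pairs $(s,a)$, all $t\le T$ and all integers $K\ge1$,*
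$$
Q^*(s,a)\ge L_{K\alpha\Lambda}\big(\eta_t(s,a)\big)-\gamma^K .
$$
*In particular, for $K=\lceil\log(1/\alpha)/(1-\gamma)\rceil$,*
$$
M(\eta_t(s,a))-Q^*(s,a)\le S(\eta_t(s,a))\sqrt{2K\alpha\Lambda}+K\alpha\Lambda+\alpha .
$$

No coverage assumption is needed. The variance stored at a single entry bounds all the overestimation accumulated there, including the part inherited from distant states. This confirms the premise of ADDQ in every finite discounted MDP. The proof is in Appendix C.

## 4. Summary, limitations, and future work

The learned return distribution bounds the overestimation of QL. The optimal return distribution determines exactly how much value can be guaranteed, and LDQ attains that value by changing the quantity that is maximized.

Several limitations remain. (i) Exact optimality is proved for $N$ samples at every pair; a method that reallocates its samples may do better. (ii) The results are worst-case over classes of models. For a prescribed number of states we prove only Proposition 3.3. (iii) Theorem 3.5 is one-sided, and we do not claim that its logarithms are sharp. (iv) Function approximation is not treated, and we report no experiments.

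## A. Finite-sample bounds from probability theory

### A.1 Computations with the lower index (Proof of Lemma 2.1)

Write $m=M(\nu)$, $\sigma=S(\nu)$ and $\ell_c=\ell_{\rho,c}(\nu)$.

**Part 1.** Jensen's inequality gives
$$\int\log(c+z)\,d\nu\le\log(c+M(\mu))+\mathrm{KL}(\nu\|\mu),$$
so $\ell_c\le L_\rho(\nu)$. For the converse, put
$$
\rho_c=\int\log(c+z)\,d\nu+\log\int\frac{d\nu}{c+z}\ \ge0 .
$$
The measure $\mu_c(z)=\frac{\ell_c+c}{c+z}\nu(z)$ has mass $e^{\rho_c-\rho}$. If $\rho_c\le\rho$, add the missing mass at $0$. The resulting law $\mu$ satisfies $\mathrm{KL}(\nu\|\mu)\le\int\log(\nu/\mu_c)\,d\nu=\rho$. Computing its mean gives
$$
L_\rho(\nu)\le\ell_c+c\,(1-e^{\rho_c-\rho})\qquad\text{whenever }\rho_c\le\rho.\tag{2}
$$
The function $c\mapsto\rho_c$ is continuous and tends to $0$ at infinity. If $\rho_c=\rho$ for some $c$, use that $c$ in (2). Otherwise $\rho_c<\rho$ for all $c$, and we let $c\downarrow0$.

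**Part 2.** The function $\ell_c+c$ is increasing, so rounding $c\in(0,N]$ up to $C_N$ loses at most $1/N$. For $c>N$ we have $\ell_c\le\frac{c+1}{1+\rho}-c\le0$, while $\ell_{1/N}\ge-1/N$.

**Part 3.** For $0\le b<1$ and $y\ge-b$,
$$
y-\log(1+y)=\int_0^y\frac{t\,dt}{1+t}\le\frac{y^2}{2(1-b)}.\tag{3}
$$
Take $y=\frac{z-m}{c+m}$ and $b=\frac m{c+m}$ to obtain
$$\int\log(c+z)\,d\nu\ge\log(c+m)-\frac{\sigma^2}{2c(c+m)}.$$
Since $e^{-x}\ge1-x$, it follows that $\ell_c\ge m-\rho m-\rho c-\sigma^2/(2c)$. Optimizing over $c$ gives the lower bound.

The upper bound is trivial if $\sigma=0$. Otherwise put $a=\sqrt{2\rho}/\sigma$, $b=a/(1+a)$ and $\mu(z)=(1-b(z-m))\nu(z)$. By (3), $\mathrm{KL}(\nu\|\mu)\le\frac{b^2\sigma^2}{2(1-b)}\le\rho$. Also
$$M(\mu)=m-b\sigma^2\le m-(a-a^2)\sigma^2=m-\sigma\sqrt{2\rho}+2\rho.$$

**Part 4.** The kernel $z\mapsto\mathrm{Ber}(z)$ fixes $\mathrm{Ber}(m)$ and sends $\mu$ to $\mathrm{Ber}(M(\mu))$. Data processing gives the formula for $L_\rho(\mathrm{Ber}(m))$. Concavity of the logarithm gives $\ell_{\rho,c}(\nu)\ge\ell_{\rho,c}(\mathrm{Ber}(m))$ for every $c$, strictly if $\nu$ is not Bernoulli.

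In that case $0<m<1$, so $L_\rho(\mathrm{Ber}(m))>0$. The function $\ell_{\rho,c}(\mathrm{Ber}(m))$ tends to $0$ as $c\downarrow0$ and to $-\infty$ as $c\to\infty$. Its supremum is therefore attained, which gives strictness for $L_\rho$.

**Part 5.** Part 1, together with (2) for $\rho\downarrow\rho_c$, shows that
$$
\int\log(c+z)\,d\nu=\inf_{\rho>0}\big\{\rho+\log(c+L_\rho(\nu))\big\}.
$$
The derivative in $c$ is the rational function $\sum_z\nu(z)/(c+z)$. Its poles and residues determine $\nu$. ∎

### A.2 A backward induction for the learned distribution (Proof of Theorem 2.2)

We define positive random variables $\Gamma(x)$ and $F(x)$ for every fixed history $x$ that is possible in the true model. For a complete history, both equal $f(G)$.

Let $x$ end in $s\in\mathcal S_h$ with $h<H$. Abbreviate $\hat\pi_a=\hat\pi(a\mid x)$ and $\pi_{0,a}=\pi_0(a\mid x)$. Write $y=(r,s')$ for an outcome and $Y_1^a,\dots,Y_N^a$ for the samples at $(s,a)$. Set
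$$
\Gamma(x,a)=\prod_{i=1}^N\Gamma(x,a,Y_i^a)^{1/N},\qquad F(x,a)=\sum_yp(y\mid s,a)F(x,a,y),
$$
$$
\Gamma(x)=\prod_{a:\hat\pi_a>0}\Big[\Gamma(x,a)\Big(\frac{\pi_{0,a}}{\hat\pi_a}\Big)^{1/N}\Big]^{\hat\pi_a},\qquad F(x)=\sum_a\hat\pi_aF(x,a).
$$
Unrolling the recursions gives
$$
N\log\Gamma(s_0)=N\int\log f\,d\hat\eta-\hat\kappa,\qquad F(s_0)=\int f\,d\eta^{\hat\pi}.
$$
Put $R=\Gamma^N/F^{N-1}$, for both kinds of argument. Let $F_0(x)$ be the expectation of $f(G)$ when $x$ is continued by $\pi_0$ in the true model. This number is not random. We claim that
$$
\mathbb E\,R(x)\le F_0(x).\tag{4}
$$
Equality holds for complete histories. Suppose (4) holds in layer $h+1$.

**Step 1: The action.** We use the weighted AM–GM inequality twice, first as $F(x)\ge\prod_aF(x,a)^{\hat\pi_a}$. For every realization of the data,
$$
R(x)\le\prod_{a:\hat\pi_a>0}\Big(\frac{\pi_{0,a}}{\hat\pi_a}R(x,a)\Big)^{\hat\pi_a}\le\sum_a\pi_{0,a}R(x,a).
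$$
The right side no longer involves the choice made at $x$.

**Step 2: The transition.** Let $\mathcal G$ be generated by the samples of the layers after $h$. Since $\hat\pi$ is a backward rule, $\Gamma(x,a,y)$ and $F(x,a,y)$ are $\mathcal G$-measurable for each fixed $y$. The $Y_i^a$ are independent of each other and of $\mathcal G$. Hence
$$
\mathbb E[R(x,a)\mid\mathcal G]
=\frac{\big(\sum_yp(y\mid s,a)\Gamma(x,a,y)\big)^N}{\big(\sum_yp(y\mid s,a)F(x,a,y)\big)^{N-1}}
\le\sum_yp(y\mid s,a)R(x,a,y).
$$
The inequality is Hölder's, applied to $\Gamma=R^{1/N}F^{(N-1)/N}$.

The two steps and the induction hypothesis give
$$\mathbb ER(x)\le\sum_{a,y}\pi_{0,a}\,p(y\mid s,a)F_0(x,a,y)=F_0(x),$$
which proves (4).

**Step 3: The root.** By AM–GM, $F(s_0)^{N-1}F_0(s_0)\le(\int f\,d\tilde\eta)^N$. Therefore
$$
\mathbb E\frac{\Gamma(s_0)^N}{(\int f\,d\tilde\eta)^N}\le\frac{\mathbb ER(s_0)}{F_0(s_0)}\le1 .\qquad∎
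$$

**Fixed policies.** For $\hat\pi=\pi_0=\pi$ and $f=e^g$, the theorem reads
$$\mathbb E\exp\Big(N\int g\,d\hat\eta^\pi\Big)\le\Big(\int e^g\,d\eta^\pi\Big)^N.$$
The right side is the exponential moment of a sum of $N$ independent copies of $g(G)$. The Chernoff proof of Bernstein's inequality (Boucheron et al., 2013, Section 2.8) therefore applies unchanged.

Explicitly, suppose $g$ takes values in an interval of length $1$ and has variance at most $v$ under $\eta^\pi$. Put $\tau=\log(1/\delta)/N$. With probability at least $1-\delta$,
$$
\int g\,d\hat\eta^\pi-\int g\,d\eta^\pi\le\sqrt{2v\tau}+\tau/3 .\tag{5}
$$
In particular, for every bounded $g$ the left side tends to $0$ in probability, uniformly over models and fixed policies.

### A.3 Confidence bounds (Proofs of Theorems 2.3 and 3.1)

Fix $c\in C_N$ and a backward rule. Apply Markov's inequality to Theorem 2.2 with $f(z)=c+z$. With probability at least $1-\delta/N^2$,
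$$
\ell_{\hat\rho,c}(\hat\eta)\le M(\tilde\eta)\le V^{\hat\pi}+1/N.\tag{6}
$$

*Proof of Theorem 2.3.* Take a union bound over $c\in C_N$. Since $\hat\rho\ge(\log4)/N\ge1/N$, parts 2 and 3 of Lemma 2.1 give the two claims. ∎

For a fixed $\varphi:[0,1]\to[0,1]$, the same argument with $f=c+\varphi$ gives, with probability at least $1-\delta$,
$$
\int\varphi\,d\eta^{\hat\pi}\ge L_{\hat\rho}(\varphi\#\hat\eta)-2/N.\tag{7}
$$

*Proof of Theorem 3.1.* For fixed $c$, let $\hat\pi_c$ be the policy in step 4 of Algorithm 1 with $c$ in place of $\hat c$. It is a backward rule. Backward induction in the empirical model shows that
$$
U(s_0;c)=\int\log(c+z)\,d\hat\eta^{\hat\pi_c}=\max_\pi\int\log(c+z)\,d\hat\eta^\pi .
$$
Apply (6) to each pair $(c,\hat\pi_c)$ with uniform $\pi_0$, so that $\hat\rho\le\bar\rho$. A union bound gives $V^{\hat\pi}\ge\hat L$ with probability at least $1-\delta$. By Lemma 2.1(2), for every realization of the data,
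$$
\hat L\ge\sup_\pi L_{\bar\rho}(\hat\eta^\pi)-2/N.\tag{8}
$$

Now fix $\pi$ and put $m=V^\pi$ and $\sigma=S(\eta^\pi)$. The functions $-z$ and $(z-m)^2$ both have variance at most $\sigma^2$ under $\eta^\pi$. By (5), with probability at least $1-2\delta$,
$$
M(\hat\eta^\pi)\ge m-\sigma\sqrt{2\tau}-\tau/3,\qquad
S(\hat\eta^\pi)^2\le\sigma^2+\sigma\sqrt{2\tau}+\tau/3\le\big(\sigma+\sqrt{\tau/2}\big)^2 .
$$
Insert these bounds into (8), using Lemma 2.1(3). The terms without $\sigma$ add up to $\tau/3+\sqrt{\bar\rho\tau}+\bar\rho+2/N\le5\bar\rho$. ∎

## B. Exact worst-case analysis

### B.1 A hidden arm

The next lemma is the standard truncated second-moment argument for detecting a planted signal; compare Arias-Castro et al. (2008).

**Lemma B.1.** *Under $\mathbb P_0$, let $Y_1,\dots,Y_n$ be independent with law $\mathsf Q$. Under $\mathbb P_j$, change the law of $Y_j$ to $\mathsf P\ll\mathsf Q$. Both laws may depend on $n$. Put $Z=d\mathsf P/d\mathsf Q$, and suppose that $\mathsf P(Z>n^b)\to0$ as $n\to\infty$, for some fixed $b<1$. Then:*

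1. *The total variation distance between $\mathbb P_0$ and $\bar{\mathbb P}=\frac1n\sum_j\mathbb P_j$ tends to $0$.*
2. *Uniformly over randomized estimators $\hat\jmath$, we have $\frac1n\sum_j\mathbb P_j(\hat\jmath=j)\to0$.*

*Proof.* Put $\epsilon_n=\mathsf P(Z>n^b)$ and $Z_j=Z(Y_j)$. Under $\mathbb P_0$, the variables $Z_j\mathbf 1_{Z_j\le n^b}$ are independent, with mean $1-\epsilon_n$ and second moment at most $n^b$. Hence
$$\mathbb E_0\Big|\frac1n\sum_jZ_j-1\Big|\le2\epsilon_n+n^{(b-1)/2},$$
which proves part 1. For part 2, average $\mathbb P_j(\hat\jmath=j)\le\epsilon_n+n^b\,\mathbb P_0(\hat\jmath=j)$ over $j$. ∎

The *tree* has deterministic transitions, $k$ actions per state and rewards only in the last step. Its $n=k^H$ last state-action pairs are called *arms*. In model $0$, all arms have reward law $\mu$. In model $j$, arm $j$ has law $\nu$ instead.

If $\mathrm{KL}(\nu\|\mu)<\rho$, Lemma B.1 applies with $\mathsf P=\nu^{\otimes N}$ and $\mathsf Q=\mu^{\otimes N}$. Indeed, $N^{-1}\log Z\to\mathrm{KL}(\nu\|\mu)$ in $\mathsf P$-probability, while $N^{-1}\log n\to\rho$.

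### B.2 The attainable value (Proof of Theorem 3.2)

Put $m=M(\nu)$, and let $\pi^*$ be an optimal policy with return law $\nu$. We may assume $\varepsilon<1$. For $\delta=1/N$ we have $\bar\rho\to\rho$.

**Step 1: The guarantee of LDQ.** Choose $c>0$ with $\ell_{\rho,c}(\nu)>L_\rho(\nu)-\varepsilon$. By (8), $\hat L\ge\ell_{\bar\rho,c}(\hat\eta^{\pi^*})-2/N$. By (5), the right side tends to $\ell_{\rho,c}(\nu)$ in probability, uniformly on $\mathcal M_N(\nu)$. This proves the claim about $\hat L$.

Since $V^{\hat\pi}\ge0$ always, and $V^{\hat\pi}\ge\hat L$ with probability at least $1-1/N$, we obtain $\liminf W_N(\nu)\ge L_\rho(\nu)$.

**Step 2: No method does better.** Choose $\mu'$ with $\mathrm{KL}(\nu\|\mu')\le\rho$ and $M(\mu')\le\min\{m,L_\rho(\nu)+\varepsilon/2\}$. Put $\mu=(1-\frac\varepsilon2)\mu'+\frac\varepsilon2\nu$. By convexity of the divergence,
$$
\mathrm{KL}(\nu\|\mu)<\rho,\qquad M(\mu)\le\min\{m,L_\rho(\nu)+\varepsilon\}.
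$$
The tree models $j=1,\dots,n$ therefore belong to $\mathcal M_N(\nu)$.

Let $\hat\jmath$ be the arm reached in one run of the output policy. Nothing is revealed before the last action, so $\hat\jmath$ is a randomized function of the data. Moreover,
$$\mathbb E_jV^{\hat\pi}\le M(\mu)+\mathbb P_j(\hat\jmath=j).$$
Averaging over $j$ and applying Lemma B.1(2) gives $\limsup W_N(\nu)\le L_\rho(\nu)+\varepsilon$.

In model $0$, $V^*=M(\mu)$. A valid statistic thus has $\mathbb P_0(T>L_\rho(\nu)+\varepsilon)\le\delta$. By Lemma B.1(1), this event has probability at most $\delta+o(1)$ under $\bar{\mathbb P}$, and hence under some $\mathbb P_j$. This completes (a) and (b).

**Step 3: The guarantee of QL.** For QL we have $M(\hat\eta)\ge M(\hat\eta^{\pi^*})$, and the right side tends to $m$ in probability, uniformly over the class. By Theorem 2.3 and Lemma 2.1, with probability at least $1-1/N$,
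$$
V^{\hat\pi}\ge\ell_{\bar\rho,c}\big(\mathrm{Ber}(M(\hat\eta))\big)-2/N\qquad\text{for all }c>0 .
$$
For fixed $c$, this function is continuous in the radius and the mean, and increasing in the mean. Let $N\to\infty$ and then take the supremum over $c$. This gives $\liminf W_N(\nu)\ge L_\rho(\mathrm{Ber}(m))$.

**Step 4: QL does no better.** If $m\in\{0,1\}$, then $\nu=\mathrm{Ber}(m)$ and (b) applies. Otherwise take any $q\in(L_\rho(\mathrm{Ber}(m)),m)$. Then $\mathrm{kl}(m,q)<\rho$, so $\mathrm{kl}(m',q)<\rho$ for some $m'\in(m,1)$.

Give one arm of the tree the law $\nu$ and all others the law $\mathrm{Ber}(q)$. This model lies in $\mathcal M_N(\nu)$. Consider the event that one of the $n-1$ Bernoulli arms has empirical mean above $(m+m')/2$. Its probability would tend to $1$ if one of those arms had law $\mathrm{Ber}(m')$. By Lemma B.1(1), its probability also tends to $1$ in the present model.

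The empirical mean of the $\nu$-arm tends to $m$. With probability tending to $1$, QL therefore selects an arm of value $q$. Letting $q\downarrow L_\rho(\mathrm{Ber}(m))$ proves (c). ∎

### B.3 The chain (Proof of Proposition 3.3)

Generate each transition from an alive state by a Poisson variable of mean $u/H$ or $w/H$, with survival exactly when that variable is $0$. Revealing these variables only gives the method more information.

For the $N$ samples of one action, with sum $\Sigma$, the likelihood ratio of good against bad satisfies
$$\log Z=\Sigma\log(u/w)+(w-u)N/H.$$
For a good action, $\Sigma$ is Poisson with mean $uN/H$, and $N/H\sim(\log k)/\rho\to\infty$. Thus, in probability,
$$
\frac{\log Z}{\log k}\to\frac{w-u-u\log(w/u)}{\rho}<\frac{(w-u)^2}{2u\rho}=1 .
$$

Place the good actions independently and uniformly. Apply Lemma B.1(2) to each layer with $n=k$, treating the data of the other layers as independent randomization. The probability of identifying the good action is $o(1)$, uniformly over layers.

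Along the surviving history, the output policy generates a random sequence of $H$ actions. Let $J$ be the fraction of good actions in it, so that $\mathbb EJ\to0$. By convexity, averaged over the placements,
$$
\mathbb EV^{\hat\pi}=\mathbb E\,e^{-w+(w-u)J}\le e^{-w}+\mathbb EJ=e^{-w}+o(1).\qquad∎
$$

### B.4 The optimal correction (Proof of Theorem 3.4)

The $o(1)$ terms below are uniform over $\mathcal V_N(\sigma)$, and so are the probabilities that tend to $1$.

**Step 1: The learned variance.** Apply (7) to $\varphi_b(z)=(z-b)^2$ for each $b\in\{0,1/N,\dots,1\}$, with uniform $\pi_0$ and $\delta=N^{-2}$. All these inequalities hold with probability tending to $1$.

Choose $b$ within $1/N$ of $V^{\hat\pi}$ and put $y=(\int\varphi_b\,d\hat\eta)^{1/2}$. Then $S(\hat\eta)\le y$. Also $S(\varphi_b\#\hat\eta)\le y$, because $\varphi_b^2\le\varphi_b$. The greedy policy is deterministic, so $\int\varphi_b\,d\eta^{\hat\pi}\le\sigma^2+N^{-2}$.

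Lemma 2.1(3) now gives $y^2-y\sqrt{2\rho}\le\sigma^2+\rho+o(1)$. Consequently
$$
S(\hat\eta)\le\sigma+(1+\sqrt2)\sqrt\rho+o(1).\tag{9}
$$

**Step 2: Upper bounds.** Apply (5) to an optimal policy, and Theorem 2.3 with Lemma 2.1(3) to QL. With probability tending to $1$,
$$
-o(1)\le M(\hat\eta)-V^*\le S(\hat\eta)\sqrt{2\rho}+\rho+o(1).
$$
On this event, $|\hat V-V^*|\le S(\hat\eta)\sqrt{\rho/2}+\rho+o(1)$. Insert (9) into both estimates. All errors are bounded, so the two upper bounds on $\mathcal R$ follow.

**Step 3: Lower bounds.** Fix $0<u<\sqrt{1-e^{-2\rho}}$. Let $\nu$ and $\mu$ be the laws on $\{0,2\sigma\}$ that give $2\sigma$ probability $1/2$ and $(1-u)/2$, respectively. Then
$$\mathrm{KL}(\nu\|\mu)=-\tfrac12\log(1-u^2)<\rho.$$
All the corresponding tree models lie in $\mathcal V_N(\sigma)$. The optimal value is $\sigma(1-u)$ in model $0$ and $\sigma$ in the others. By Lemma B.1(1), every estimator satisfies
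$$
\mathbb E_0|T-\sigma(1-u)|+\bar{\mathbb E}|T-\sigma|\ge\sigma u\,\big(1-\mathrm{TV}(\mathbb P_0,\bar{\mathbb P})\big)\to\sigma u .
$$
Hence $\mathcal R(T)\ge\sigma u/2$.

Under $\bar{\mathbb P}$, the QL estimate is at least $\sigma-o(1)$ with probability tending to $1$. The same is then true under $\mathbb P_0$, so $\mathcal R(M(\hat\eta))\ge\sigma u$. Let $u\uparrow\sqrt{1-e^{-2\rho}}$. ∎

## C. The bias bound in the online categorical setup (Proof of Theorem 3.5)

Attach to each of the at most $2|\mathcal S|k$ table entries an independent sequence of independent transitions $(r_i,s_i')$. The $i$th update of an entry uses the $i$th element of its sequence. This realizes the algorithm under any admissible exploration rule.

**Step 1: One entry, all offsets.** Fix an entry at $(s,a)$ and a count $1\le n\le T$. Put
$$Q=Q^*(s,a),\qquad Y_i=r_i+\gamma\max_{a'}Q^*(s_i',a'),\qquad u_i=(1-\alpha)^{n-i}.$$
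The $Y_i$ are independent and nonnegative, with mean $Q$. The weights satisfy $u_i\le1$ and $u:=\sum_iu_i\le1/\alpha$. For $Q>0$, define
$$
\Phi(\lambda)=\prod_{i=1}^n\big(1-\lambda+\lambda Y_i/Q\big)^{u_i},\qquad\lambda\in[0,1].
$$
Jensen's inequality gives $\mathbb E\Phi(\lambda)\le1$.

We bound the maximum by a mixture, as for universal portfolios (Cover, 1991). The function $\Phi^{1/u}$ is a weighted geometric mean of nonnegative affine functions, so it is concave and nonnegative. It therefore lies above the tent function whose peak is at its maximum. Integrating the $u$th power gives
$$\max_\lambda\Phi(\lambda)\le(1+u)\int_0^1\Phi(\lambda)\,d\lambda.$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\max\Phi\le e^\Lambda$ for all entries and counts. Taking $\lambda=Q/(c+Q)$ yields
$$
\sum_{i=1}^n\alpha u_i\log\frac{c+Y_i}{c+Q}\le\alpha\Lambda\qquad\text{for all }c>0.\tag{10}
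$$
If $Q=0$, then $Y_i=0$ almost surely and (10) is trivial. It is also trivial for $n=0$.

**Step 2: Propagation.** On this event, we show by induction on $K\ge0$ that
$$
\int\log(c+z)\,d\eta_t(s,a)\le\log\big(c+Q^*(s,a)+\gamma^K\big)+K\alpha\Lambda\tag{11}
$$
for all entries, all $t\le T$ and all $c>0$. The case $K=0$ holds because all atoms are at most $1$.

An entry that has been updated $n$ times equals
$$
(1-\alpha)^n\delta_0+\sum_{i=1}^n\alpha u_i\,\Pi_C(b_{r_i,\gamma}\#\xi_i),
$$
where each $\xi_i$ is a mixture of earlier entries at $s_i'$. The law $b_{r_i,\gamma}\#\xi_i$ is supported in $[0,1]$. There the projection is a mean-preserving split, so it does not increase integrals of concave functions.

Put $c'=c+\gamma^{K+1}$. The induction hypothesis with offset $(c+r_i)/\gamma$ gives
$$
\int\log(c+r_i+\gamma z)\,d\xi_i\le\log(c'+Y_i)+K\alpha\Lambda .
$$
For the initial mass, use $\log c\le\log(c'+Q)$. Summing and applying (10) at $c'$, we obtain
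$$
\int\log(c+z)\,d\eta_t(s,a)\le\log(c'+Q)+\sum_{i=1}^n\alpha u_i\log\frac{c'+Y_i}{c'+Q}+K\alpha\Lambda\le\log(c'+Q)+(K+1)\alpha\Lambda .
$$
This proves (11).

Equivalently, $\ell_{K\alpha\Lambda,c}(\eta_t(s,a))\le Q^*(s,a)+\gamma^K$ for all $c>0$. Lemma 2.1(1) gives the first claim. The second follows from Lemma 2.1(3), since $\gamma^K\le\alpha$ for the stated $K$. ∎
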